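# The cost of hyper-parameter selection via split-sample validation without a Lipschitz solution path, with applications to arbitrary penalties

Claude

*Autonomous unpublished manuscript*

*Abstract:* Feng and Simon showed that tuning $J$ hyper-parameters on $n_V$ validation points adds an error governed by $J\log n/n_V$, provided that the fitted model is Lipschitz in the hyper-parameters. This hypothesis already fails for the high-dimensional lasso with two penalty parameters, whose solution jumps. We prove oracle inequalities of the same order, for a single split and for cross-validation, under weaker hypotheses that allow jumps. When the training data have a density, the Lipschitz condition can be moved from the minimizer of the training criterion to its minimum value, where it holds automatically for penalized regression. As a consequence, in a linear model with $p$ continuous covariates, tuning $J$ convex penalties over a continuous range is governed by $J\log(np)/n_V$. We need no smoothness, curvature, sparsity or uniqueness, and $p$ may far exceed $n$. The same bound holds for arbitrary non-convex penalties once nearly interpolating or extremely large fits are discarded. For discrete covariates the conclusion is false: validation can be inconsistent with a single strictly convex penalty.

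## 1. Introduction

Consider a response $y=g^*(x)+\epsilon$, where $x\in\mathbb R^p$ and the error $\epsilon$ has mean zero. Given training data $T$, a common estimate of $g^*$ is

$$
\hat g(\lambda|T)\in\arg\min_{g\in\mathcal G}\ \tfrac12\|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j(g).\tag{1.1}
$$

Here $\|\cdot\|_T$ is the root mean square over $T$, and the $P_j$ are penalty functions. The vector $\lambda$ is chosen from a box $\Lambda$ by minimizing the loss on held-out data. Bengio (2000) asked how much overfitting this causes when $J$ is large.

Feng and Simon (2019) answered with an oracle inequality of the form

$$
\text{error of the selected model}\ \le\ R+c\rho+c\sqrt{\rho R},\qquad \rho\asymp\frac{J\log(Cn)}{n_V},\tag{1.2}
$$

where $R$ is the error of the best model on the path $\lambda\mapsto\hat g(\lambda|T)$ and $C$ is a Lipschitz constant of that path. They bound $C$ using a lower bound on the curvature of the training criterion. When $p>n$, there may be no such constant. The lasso with two penalty parameters has a discontinuous path even for Gaussian covariates (Proposition 1). An extra ridge term restores continuity for convex penalties, but it changes both the estimator and the oracle, and a small ridge term does not help with non-convex penalties.

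We show that (1.2) does not depend on continuity of the path. The proof studies the gradient of the training criterion *with respect to the data*, which we call the score of the fit. Suppose that the data have a density and that the minimum value of the criterion is Lipschitz in $\lambda$. We prove that the scores along the whole path then have the metric entropy of a set of dimension $O(J)$, however irregular the path is (Theorem 3). In linear and additive models, the fit can be recovered from its score. This gives (1.2) with

$$
\rho\asymp\frac{J\log(np)}{n_V}
$$

for the unmodified multiple lasso, for sparse and overlapping group lassos, for nuclear-norm penalties, and for all other convex penalties that meet a weak growth condition. It also covers non-convex penalties. Lipschitz paths remain a special case of our theorems.

Most earlier guarantees concern a finite grid (Györfi et al., 2002; Chetverikov et al., 2021; Maillard et al., 2021) or a single penalty parameter (Bellec and Yang, 2020; Miolane and Montanari, 2021). The general theorems of Lecué and Mitchell (2012) and of Feng and Simon take an entropy bound for the path as an input, and that bound is what we supply. Algebraic methods treat continuous ranges for piecewise polynomial criteria (Balcan et al., 2022, 2023; Le et al., 2026; Nguyen and Nguyen, 2026). Their general complexity bounds hold for worst-case data and grow polynomially with the number of model parameters, whereas ours grows logarithmically. For the lasso with one parameter, the path can have exponentially many pieces (Mairal and Yu, 2012), while Gaussian perturbation of the design leaves polynomially many (Li and Singer, 2018). That last result is the closest in spirit to ours. We know of no earlier bound of order $J\log(np)$ for general penalties.

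Theorem 3 draws on two older ideas. One is that a convex function rarely has a high-dimensional subdifferential (Anderson and Klee, 1952; Alberti et al., 1992). The other is that a random objective isolates its minimizer (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009; Cox, 2020). We need a quantitative form that holds simultaneously for all $\lambda$, including the values at which ties occur.

Section 2 states the oracle inequalities, and Section 3 applies them to penalized regression. Section 4 examines the role of the assumptions. Proofs are in the Supplementary Materials.

## 2. Oracle Inequalities

Throughout, $c$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and estimators are taken to be measurable. The sample size is $n=n_T+n_V$, and $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$.

Let $Z\in\mathbb R^N$ list some or all of the numbers that make up $T$. We condition on any that are not listed. Let $L(g,z,\lambda)$ be a training criterion, with minimum value

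$$
L^*(z,\lambda)=\inf_{g\in\mathcal G}L(g,z,\lambda).
$$

For $\lambda$ in a set $\Lambda(T)\subseteq\Lambda$ of *retained* values, $\hat g(\lambda|T)$ minimizes $L(\cdot,Z,\lambda)$. Ties may be broken by any rule depending on $\lambda$ and $T$. For the remaining $\lambda$ we set $\hat g(\lambda|T)=0$. In our convex examples, $\Lambda(T)=\Lambda$.

The *score* of a retained fit is

$$
s(\lambda|T)=\nabla_zL(g,z,\lambda)\big|_{g=\hat g(\lambda|T),\ z=Z},
$$

where $g$ is held fixed during differentiation. For retained $\lambda,\lambda'$, put

$$
d_T(\lambda,\lambda')=|\lambda-\lambda'|+|s(\lambda|T)-s(\lambda'|T)|.
$$

Fix a number $A\ge\max\{16,n,N,J,\lambda_{\max}-\lambda_{\min}\}$ and a closed box $Q\subseteq[-A,A]^N$. The error bounds involve only $\log A$, so $A$ may be a large power of $np$.

**Assumption 1.** The vector $Z$ has a density $f$. For each nonempty $S\subseteq\{1,\dots,N\}$ there is a probability density $q_S$ with
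$$
f(z)\le A^{|S|}q_S(z_{S^c})\qquad\text{for all }z\in Q.
$$
When $S^c$ is empty, $q_S=1$.

**Assumption 2.** For every value $z\in Q$ of $Z$:

(i) $L^*(z,\cdot)$ is finite and $A$-Lipschitz on $\Lambda$;

(ii) for each retained fit $g=\hat g(\lambda|T)$, the function $L(g,\cdot,\lambda)$ has an $A$-Lipschitz gradient on $Q$, and $|s(\lambda|T)|\le A$.

**Assumption 3.** There are $\alpha\in(0,1]$ and a function $C(x|T)$ such that, whenever $Z\in Q$ and $\lambda,\lambda'\in\Lambda(T)$ satisfy $d_T(\lambda,\lambda')\le1$,
$$
|\hat g(\lambda|T)(x)-\hat g(\lambda'|T)(x)|\le C(x|T)\,d_T(\lambda,\lambda')^\alpha .
$$

To recover the setting of Feng and Simon, take $N=0$ and $L\equiv0$. Every procedure is then a minimizer, Assumptions 1 and 2 are void, and their Lipschitz assumption gives Assumption 3 with $\alpha=1$. For $N>0$, Assumption 3 allows the fit to jump as long as its score jumps too.

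### 2.1 A Single Training/Validation Split

Let $V$ be the validation set, with covariates $X_V$. Let $\hat\lambda$ be any data-dependent point of $\Lambda$, and define

$$
R=\inf_{\lambda\in\Lambda}\|g^*-\hat g(\lambda|T)\|_V^2,\qquad
\eta=\|y-\hat g(\hat\lambda|T)\|_V^2-\inf_{\lambda\in\Lambda}\|y-\hat g(\lambda|T)\|_V^2 .
$$

Exact minimization of the validation loss gives $\eta=0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, the last for $x\in X_V$. Suppose that, given $(T,X_V)$, the validation errors are independent and satisfy $\mathbb Ee^{u\epsilon_i}\le e^{u^2\sigma^2/2}$ for all real $u$, where $\sigma>0$. Then there is an event $\mathcal E$, determined by $T$, with*
$$
\Pr(\mathcal E)\ge\Pr(Z\in Q)-A^{-J},
$$
*on which the following holds. For every $t>0$, with*
$$
\rho=\frac{\sigma^2}{n_V}\left\{\frac J\alpha\log\left(A+\frac{n_V\|C(\cdot|T)\|_V}{\sigma}\right)+t\right\},
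$$
*we have*
$$
\Pr\left(\|g^*-\hat g(\hat\lambda|T)\|_V^2>R+\eta+c\rho+c\sqrt{\rho(R+\eta)}\ \Big|\ T,X_V\right)\le2e^{-t}.\tag{2.1}
$$

As in Theorem 1 of Feng and Simon, the leading constant is one, and the remainder consists of a near-parametric term and its geometric mean with the oracle risk. Allowing discontinuous paths changes only the constants and the argument of the logarithm.

### 2.2 Cross-Validation

Now let the observations be independent and identically distributed, with covariate law $\mu$. Split them into folds $D_1,\dots,D_K$ of size $n_V$, with complements $D_{-k}$. Let $\hat\lambda$ minimize

$$
\frac1K\sum_{k=1}^K\|y-\hat g(\lambda|D_{-k})\|_{D_k}^2
$$

up to a possibly random error $\eta\ge0$, and put $\hat g_k=\hat g(\hat\lambda|D_{-k})$. Below, $T$ is a generic training set of size $n_T$, and we set $C(\cdot|T)=0$ when $Z\notin Q$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, the last for all $x$, and that $\mathbb E(e^{u\epsilon}|x)\le e^{u^2\sigma^2/2}$ for all real $u$. Put*
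$$
H=\frac J\alpha\,\mathbb E\log\left(A+\frac{n_V\|C(\cdot|T)\|_{L_2}}{\sigma}\right).
$$
*For all $a\in(0,1]$ and $B\ge\sigma$,*
$$
\begin{aligned}
\frac1K\sum_{k=1}^K\mathbb E\int\min\{(\hat g_k-g^*)^2,B^2\}\,d\mu
\le{}&(1+a)\Big(\inf_{\lambda\in\Lambda}\mathbb E\|\hat g(\lambda|T)-g^*\|_{L_2}^2+\mathbb E\eta\Big)\\
&+cB^2\Big(\frac H{an_V}+\Pr(Z\notin Q)\Big).
\end{aligned}\tag{2.2}
$$

No tail condition is placed on the fitted models. There are two ways to pass from (2.2) to the usual $L_2$ error.

First, suppose $|g^*|\le B/2$. After tuning, clip each $\hat g_k$ to $[-B/2,B/2]$ and average the results. By convexity, the expected squared $L_2$ error of this average is at most the right side of (2.2).

Second, suppose that the excess losses have $\psi_1$ norm at most $K_0$, which is the first half of Assumption 2 of Feng and Simon. For $h=\hat g(\lambda|T)-g^*$, Jensen's inequality gives $\int e^{h^2/K_0}d\mu\le2$. With $B^2=\sigma^2+K_0\log n_V$, it follows that $\int(h^2-B^2)_+d\mu\le2K_0/n_V$. The right side of (2.2), increased by $2K_0/n_V$, therefore bounds the error of the unclipped average $K^{-1}\sum_k\hat g_k$. This extends their Theorem 2 to discontinuous paths, and replaces its factor $a^{-2}$ by $a^{-1}$.

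## 3. Penalized regression models

Let $L$ be the criterion in (1.1). We assume that $0\in\mathcal G$, that the penalties take values in $[0,\infty]$ with $P_j(0)=0$, and that neither $\mathcal G$ nor the penalties depend on the data. Fix

$$
M\ge\max\{16,\ n,\ p,\ J,\ \lambda_{\max},\ 1/\lambda_{\min},\ 1/\sigma\},\qquad\lambda_{\min}>0.
$$

Let $Z$ list all training covariates and responses, and take $Q=[-M,M]^N$.

**Condition 1.** The training observations are independent and identically distributed. The conditional density of $y$ given $x$ is at most $M$. For each set $S$ of coordinates, the density of $x$ is at most $M^{|S|}q_S(x_{S^c})$ for some probability density $q_S$.

The requirement on $x$ holds for independent coordinates with densities at most $M$. It holds for Gaussian vectors with covariance $\Sigma\succeq M^{-2}I$, because their conditional covariances obey the same bound. It is also preserved when an independent vector is added to $x$. It therefore holds for *any* covariates recorded with independent Gaussian errors of standard deviation $1/M$.

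### 3.1 Linear models with convex penalties

Let $\mathcal G$ consist of the functions $x^\top\theta$, with or without an unpenalized intercept.

**Lemma 1.** *Suppose that Condition 1 holds, that the $P_j$ are convex and lower semicontinuous, and that*
$$
\sum_{j=1}^JP_j(\theta)\ge M^{-1}\min\{|\theta|,|\theta|^2\}\qquad\text{for all }\theta.\tag{3.1}
$$
*Then Assumptions 1–3 hold with $\Lambda(T)=\Lambda$, $A=M^c$, $\alpha=1/3$ and $C(x|T)=M^7(1+\|x\|_1)$.*

Inequality (3.1) is a growth condition and does not require any curvature. Combining the lemma with Theorem 1 gives the following.

**Corollary 1.** *Assume the conditions of Lemma 1 and the noise condition of Theorem 1, and let $\hat\lambda$ minimize the validation loss. Let $\pi_M$ be the probability that some covariate or response in the sample exceeds $M$ in absolute value. With probability at least $1-\pi_M-M^{-J}-2e^{-t}$,*
$$
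\|g^*-\hat g(\hat\lambda|T)\|_V^2\le R+c\,\frac{\sigma^2(J\log M+t)}{n_V}+c\sqrt{\frac{\sigma^2(J\log M+t)}{n_V}\,R}.\tag{3.2}
$$

Suppose that $\Lambda=[n^{-t_{\min}},n^{t_{\max}}]^J$, and that the second moments and the other constants are polynomial in $np$. By Chebyshev's inequality, we can take $\log M=O(\log(np))$ with $\pi_M\le1/n$. Theorem 2 then applies as well, with $H=O(J\log(np))$.

**Example 1** (Multiple lasso and elastic net penalties). Partition $\theta$ into $J$ blocks, and take $P_j(\theta)=\|\theta^{(j)}\|_1+\frac w2|\theta^{(j)}|^2$. The bound of Feng and Simon for this problem contains $\log(1/w)$. Bound (3.2) is uniform over $w\ge0$ and includes the lasso. Suppose $p\ge n$, $n_V\asymp n$, and the oracle risk has the usual order $\sigma^2s_0\log(p)/n$ for an $s_0$-sparse signal. Then $J=O(s_0)$ lasso penalties can be tuned without changing that rate.

The same reasoning applies whenever the penalties sum to a norm that dominates $|\theta|/M$. This covers sparse and overlapping group lassos, the sparse fused lasso, and combinations of nuclear and entrywise norms.

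### 3.2 Additive models with arbitrary penalties

Now let $g(x)=\sum_{l=1}^pg_l(x^{(l)})$, where $g_l$ belongs to a linear space $\mathcal G_l$ of twice continuously differentiable functions on $\mathbb R$. Write $r=y-g$ for the training residuals. We retain $\lambda$ if a minimizer exists and the chosen one satisfies, for every $l$,

$$
\|g_l'\|_\infty\vee\|g_l''\|_\infty\le M,\qquad
\|r\,\phi'(x^{(l)})\|_T\ge M^{-1}\|\phi'\|_\infty\quad\text{for all }\phi\in\mathcal G_l.\tag{3.3}
$$

These requirements involve only the training data. The second concerns one covariate at a time, so the total dimension of the model may be much larger than $n$.

**Lemma 2.** *Under Condition 1 and the retention rule (3.3), Assumptions 1–3 hold for arbitrary penalties, with $A=M^c$, $\alpha=1$ and $C(x|T)=M^7(1+\|x\|_1)$. Hence (3.2) holds.*

*The same is true if $\sum_j\lambda_jP_j$ is replaced by any finite $P_\lambda\ge0$ such that $P_\lambda(0)=0$ and $\lambda\mapsto P_\lambda(g)$ is $M$-Lipschitz for every $g$.*

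**Example 2** (Non-convex penalties). In a linear model, (3.3) reduces to $\|\theta\|_\infty\le M$ and $\|r\|_T\ge1/M$. Only fits with extremely large coefficients or almost zero training error are discarded. The lemma covers global minimizers for bridge, SCAD and MCP penalties, with a separate parameter for each block. For SCAD and MCP we use its second part.

**Example 3** (Fixed designs). Let $g=\Phi(x)^\top\theta$ for any feature map $\Phi$, and suppose that $\|\Phi^\top\theta\|_T\ge|\theta|/M$ for all $\theta$. Let $Z$ list only the training responses, assumed independent with densities at most $M$. Then Assumption 1 holds, and Assumption 2 follows as in Section A.4. The score is $r/n_T$, so two fits satisfy
$$
|\theta-\tilde\theta|\le M\|r-\tilde r\|_T\le M^2|s-\tilde s|.
$$
Thus Assumption 3 holds with $\alpha=1$ and $C(x|T)=M^2|\Phi(x)|$. Here the penalties are arbitrary, the covariates may be discrete, and every minimizer can be retained.

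## 4. The role of the assumptions

We first show that Corollary 1 covers problems in which the path has no Lipschitz constant.

**Proposition 1.** *Let $p=n_T+1$, and suppose that the training data have a joint density. Fit a linear model without intercept, using the penalty $\lambda_1\sum_{l<p}|\theta_l|+\lambda_2|\theta_p|$. Almost surely there are $\lambda_0,\gamma>0$ such that, for each $\lambda_1\in(0,\lambda_0)$, every choice of minimizers is discontinuous at $\lambda_2=\gamma\lambda_1$. So is its prediction at almost every $x$.*

*For independent standard Gaussian covariates and errors, $1/\lambda_0$, $\gamma$ and $1/\gamma$ are polynomially bounded in $n_T$ with probability tending to one.*

Next, the requirement on the covariates in Condition 1 cannot simply be dropped.

**Proposition 2.** *Let $n_T=n_V$, $J=1$, $\Lambda=[1/20,2]$ and $p=n^3+1$. There are a discrete covariate distribution, a linear $g^*$, and a strictly convex penalty satisfying (3.1) for $M\ge p$, with the following property. Under standard Gaussian errors and exact minimization of the validation loss, with probability tending to one,*
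$$
R=0\qquad\text{and}\qquad\|g^*-\hat g(\hat\lambda|T)\|_V\ge0.3 .
$$

Finally, the logarithm in Theorem 1 is needed even for Lipschitz paths. Take $g^*=0$, standard Gaussian errors, and $J$ blocks of $m=\lfloor n_V/J\rfloor$ covariates, all orthonormal on $V$. As $\lambda_j$ crosses $[0,1]$, let the $j$th block of coefficients travel at constant speed out and back along each unit coordinate vector. Then $R=0$, and $\|C\|_V$ is polynomial in $n$. The selected model has squared error
$$
\sum_{j=1}^J\min\{1,\max_{l\le m}(\xi_{jl})_+\}^2,
$$
where the $\xi_{jl}$ are independent $N(0,1/n_V)$. Its mean is $(2+o(1))J\log(m)/n_V$ as $m\to\infty$.

## 5. Discussion

The near-parametric cost of tuning does not require the fitted model to vary continuously with the hyper-parameters. For continuously distributed data, it follows from the regularity of the optimal training value, together with the fact that a fit is determined by its score. In linear models, this replaces a separate analysis of each penalty by a single argument.

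The results have three main limitations. First, the training criterion must be minimized globally, which may be difficult for non-convex penalties. Second, an inexact search over $\lambda$ is accounted for through $\eta$, but we give no efficient method for making $\eta$ small. Third, Assumption 3 must be checked for each model class, and we have done so only for the classes in Section 3. We have not tried to optimize the constants.

## A. Supplementary Materials

The main step is the covering theorem in Section A.1. The passage from covering numbers to oracle inequalities in Sections A.2 and A.3 uses standard arguments. We write $\langle\cdot,\cdot\rangle_D$ for the empirical inner product on a dataset $D$.

### A.1 Covering the scores

**Theorem 3.** *Under Assumptions 1 and 2, there is an event $\mathcal E\subseteq\{Z\in Q\}$ with $\Pr(\mathcal E)\ge\Pr(Z\in Q)-A^{-J}$ on which the following holds. For every $u\in(0,1]$, the set $\Lambda(T)$ can be partitioned into at most $(A^2/u)^{104J}$ sets of $d_T$-diameter at most $u$.*

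We use two lemmas. The first says that a convex set is either nearly low-dimensional or has a coordinate projection containing a cube. The link between such cubes and entropy is known (Mendelson and Vershynin, 2003). We give a direct proof by the maximal-volume method (Goreinov and Tyrtyshnikov, 2001). Write $\mathcal K_S$ for the projection of $\mathcal K$ onto the coordinates in $S$.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^N$ be nonempty, compact and convex. Let $k\ge1$ be an integer and $\varepsilon>0$. At least one of the following holds.*

(a) *Every point of $\mathcal K$ is within sup-norm distance $\varepsilon$ of one affine subspace of dimension less than $k$.*

(b) *For some $S$ with $|S|=k$, the set $\mathcal K_S$ contains an axis-parallel cube of side $\varepsilon/N^2$.*

*Proof.* The set $\mathcal D=\mathcal K-\mathcal K$ is symmetric and convex. Let $\nu_j$ be the largest absolute determinant formed from $j$ coordinates of $j$ vectors in $\mathcal D$, and put $\nu_0=1$. Choose $j\in\{0,\dots,N\}$ to maximize $\nu_j\varepsilon^{-j}$, so that $\nu_j>0$. Let $\nu_j$ be attained by vectors $v_1,\dots,v_j$ and a coordinate set $I$, and call the resulting matrix $G$.

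For $v\in\mathcal D$, let $\tilde v$ be the linear combination of $v_1,\dots,v_j$ that agrees with $v$ on $I$. For $i\notin I$, border $G$ with the vector $v$ and the coordinate $i$. The new determinant has absolute value $\nu_j|v^{(i)}-\tilde v^{(i)}|$. Hence
$$
|v^{(i)}-\tilde v^{(i)}|\le\nu_{j+1}/\nu_j\le\varepsilon .
$$
If $j<k$, this proves (a), using the span of $v_1,\dots,v_j$ translated by any point of $\mathcal K$.

Suppose $j\ge k$. By Cramer's rule, the entries of $G^{-1}$ are at most $\nu_{j-1}/\nu_j\le1/\varepsilon$ in absolute value. Each coordinate vector $e_i\in\mathbb R^I$ is therefore a combination of the columns of $G$ whose coefficients have absolute sum at most $N/\varepsilon$. Thus $(\varepsilon/N)e_i\in\mathcal D_I$.

Take any $S\subseteq I$ of size $k$. Then $\mathcal K_S$ contains a segment of length $\varepsilon/N$ parallel to each axis. By convexity, it contains the Minkowski average of these $k$ segments, which is a cube of side $\varepsilon/(Nk)\ge\varepsilon/N^2$. ∎

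The second lemma shows that alternative (b) is rare for the values of an almost monotone map.

**Lemma 4.** *Suppose that Assumption 1 holds. For $z\in Q$, let $W(z)\subseteq[-2A^2,2A^2]^N$ be possibly empty sets such that*
$$
(w-w')^\top(z-z')\ge-A^{-16}\qquad\text{for all }w\in W(z),\ w'\in W(z').\tag{A.1}
$$
*For each integer $k\ge1$ there is a closed set $E\subseteq Q$, with $\Pr(Z\in E)\le A^{-k}$, such that for $z\in Q\setminus E$ the set $W(z)$ lies within Euclidean distance $A^{-2}$ of an affine subspace of dimension less than $k$.*

*Proof.* Take the closure of the graph of $W$, and let $\mathcal K(z)$ be the convex hull of its section at $z$. Inequality (A.1) is continuous in all its variables and affine in $w$ and in $w'$, so it also holds for $\mathcal K$. By Carathéodory's theorem, the graph of $\mathcal K$ is compact.

Put $b=A^{-5}/2$. For a set $S$ of $k$ coordinates and a closed cell $U\subseteq[-2A^2,2A^2]^S$ of the lattice $b\mathbb Z^S$, define
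$$
E_{S,U}=\{z\in Q:\ U\subseteq\mathcal K(z)_S\}.
$$
This set is closed because the graph is compact. Let $E$ be the union of these finitely many sets.

Suppose that $z,z'\in E_{S,U}$ agree outside $S$. Both projections contain $U$, so we can choose $w\in\mathcal K(z)$ and $w'\in\mathcal K(z')$ with
$$
w_S-w'_S=-b\,\operatorname{sign}(z_S-z'_S).
$$
Then (A.1) gives $\|z_S-z'_S\|_1\le A^{-16}/b=2A^{-11}$. Every section of $E_{S,U}$ with $z_{S^c}$ fixed thus has volume at most $(2A^{-11})^k$. By Assumption 1 and Fubini's theorem,
$$
\Pr(Z\in E_{S,U})\le(2A^{-10})^k .
$$
There are at most $A^k$ choices of $S$, and at most $(4A^2/b)^k=(8A^7)^k$ choices of $U$. Hence
$$
\Pr(Z\in E)\le(16A^{-2})^k\le A^{-k}.
$$

Now let $z\in Q\setminus E$ with $\mathcal K(z)$ nonempty, and apply Lemma 3 with $\varepsilon=A^{-3}$. A cube of side $\varepsilon/N^2\ge2b$ contains a lattice cell, so (b) is impossible. Therefore (a) holds, and the Euclidean distance is at most $\sqrt N A^{-3}\le A^{-2}$. ∎

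*Proof of Theorem 3.* We first treat the single scale $1/A$. Divide each edge of $\Lambda$ into $\lceil A^{19}\rceil$ equal parts. This gives at most $A^{20J}$ cells, each of diameter at most $\sqrt JA^{-18}$. If $N=0$, these cells already form the required partition at this scale.

Otherwise, fix a cell $\Gamma$. Writing $z$ in place of $T$, define
$$
W(z)=\{Az-s(\lambda|z):\ \lambda\in\Gamma\cap\Lambda(z)\}\subseteq[-2A^2,2A^2]^N.
$$
Let $s=s(\lambda|z)$ and $s'=s(\lambda'|z')$, with $\lambda,\lambda'\in\Gamma$. Evaluate the criterion at $z'$ using the fit obtained at $z$, and conversely. Assumption 2(ii) gives
$$
\begin{aligned}
L^*(z',\lambda)&\le L^*(z,\lambda)+s^\top(z'-z)+\tfrac A2|z-z'|^2,\\
L^*(z,\lambda')&\le L^*(z',\lambda')+s'^\top(z-z')+\tfrac A2|z-z'|^2 .
\end{aligned}
$$
Adding these inequalities and using Assumption 2(i), we obtain
$$
\{(Az-s)-(Az'-s')\}^\top(z-z')\ge-2A|\lambda-\lambda'|\ge-2\sqrt JA^{-17}\ge-A^{-16}.
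$$
So (A.1) holds.

Apply Lemma 4 to every cell with $k=21J$. The exceptional sets have total probability at most $A^{20J}A^{-21J}=A^{-J}$. Outside them, the scores from each cell lie within $A^{-2}$ of an affine subspace of dimension less than $k$.

The orthogonal projections of these scores onto the subspace lie in a ball of radius $A$. That ball can be covered by $(1+2A^3)^k\le A^{84J}$ balls of radius $A^{-2}$. If two retained values lie in the same cell and their projected scores lie in the same small ball, then
$$
d_T(\lambda,\lambda')\le5A^{-2}\le1/A .
$$
Thus, apart from probability $A^{-J}$, on $\{Z\in Q\}$ there is a partition of $\Lambda(T)$ into at most $A^{104J}$ sets of diameter at most $1/A$.

The assumptions remain true, with the same $Q$, when $A$ is replaced by $A^l$. Apply the preceding result for every integer $l\ge2$. The total exceptional probability is at most $\sum_{l\ge2}A^{-lJ}\le A^{-J}$. Given $u\in(0,1]$, use the least $l\ge2$ with $A^{-l}\le u$. It satisfies $A^l\le A^2/u$, which proves the theorem. ∎

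We use Theorem 3 in the following form. Let $\|\cdot\|$ be either $\|\cdot\|_V$ or $\|\cdot\|_{L_2}$, and assume that $\|C\|$ is finite, as the bounds are otherwise trivial. Put
$$
H_T=\frac J\alpha\log\Big(A+\frac{n_V\|C\|}\sigma\Big),\qquad
u=\Big(1+\frac{n_V\|C\|}\sigma\Big)^{-1/\alpha},\qquad \omega(x)=u^\alpha C(x|T).
$$
On $\mathcal E$, choose one fit from each part of the partition, and add the zero function. By Assumption 3, this gives a finite set $\mathcal N$ with $\log|\mathcal N|\le cH_T$ such that every fit $g$ has a representative $g_0\in\mathcal N$ satisfying
$$
|g(x)-g_0(x)|\le\omega(x),\qquad\|\omega\|\le\sigma/n_V.\tag{A.2}
$$

### A.2 A single training/validation split

*Proof of Theorem 1.* Condition on $X_V$ and on $T$ in $\mathcal E$. Fix a fit $g^\circ$ with $R^\circ:=\|g^\circ-g^*\|_V^2\le R+\sigma^2/n_V$. Put
$$
w=\sigma\sqrt{2(\log|\mathcal N|+t)/n_V}\le c\sqrt\rho .
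$$
By a union bound, with probability at least $1-e^{-t}$,
$$
\langle\epsilon,g_0-g^\circ\rangle_V\le w\|g_0-g^\circ\|_V\qquad\text{for all }g_0\in\mathcal N.
$$
Also $\mathbb Ee^{\epsilon_i^2/(4\sigma^2)}\le\sqrt2$, so $\|\epsilon\|_V^2\le\sigma^2(2+4t)$ with probability at least $1-e^{-t}$.

Write $\hat g=\hat g(\hat\lambda|T)$ and $\delta=\|\hat g-g^*\|_V$. On both events, (A.2) gives
$$
\langle\epsilon,\hat g-g^\circ\rangle_V\le w\|\hat g-g^\circ\|_V+\frac\sigma{n_V}(w+\|\epsilon\|_V)\le w(\delta+\sqrt{R^\circ})+c\rho .
$$
By the definition of $\eta$, we have $\delta^2\le R^\circ+\eta+2\langle\epsilon,\hat g-g^\circ\rangle_V$. Therefore
$$
\delta^2\le R+\eta+c\sqrt\rho\,(\delta+\sqrt R)+c\rho .
$$
This implies $\delta\le c\sqrt{R+\eta+\rho}$. Substituting that bound on the right proves (2.1). ∎

### A.3 Cross-validation

*Proof of Theorem 2.* Fix a fold $V=D_k$, and condition on $T=D_{-k}$. For an error function $h=g-g^*$, define
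$$
\ell(h)=\|h\|_V^2-2\langle\epsilon,h\rangle_V,\qquad\Psi(h)=\int\min\{h^2,B^2\}\,d\mu .
$$
Put $\gamma=a/8$ and $\beta=\gamma/B^2$.

Suppose first that $\mathcal E$ holds. For $h_0=g_0-g^*$ with $g_0\in\mathcal N$, and a new observation $(x,\epsilon)$,
$$
\mathbb Ee^{-\beta\{(1-\gamma)h_0^2-2\epsilon h_0\}}
\le\int e^{-\beta(1-3\gamma)\min\{h_0^2,B^2\}}d\mu
\le e^{-\beta(1-4\gamma)\Psi(h_0)} .
$$
The first step uses the noise condition and $\sigma\le B$. The second uses $e^{-v}\le1-(1-\gamma/2)v$ for $0\le v\le\gamma$. Independence and Jensen's inequality now give
$$
\mathbb E\max_{g_0\in\mathcal N}\Big\{(1-4\gamma)\Psi(h_0)-(1-\gamma)\|h_0\|_V^2+2\langle\epsilon,h_0\rangle_V\Big\}\le\frac{\log|\mathcal N|}{\beta n_V}.
$$

If $|h-h_0|\le\omega$, then $\Psi(h)\le\Psi(h_0)+2B\|\omega\|_{L_2}$ and
$$
h^2-2\epsilon h\ge(1-\gamma)h_0^2-2\epsilon h_0-\omega^2/\gamma-2|\epsilon|\omega .
$$
By (A.2), the additional terms have expectation at most $cB^2/(an_V)$. Thus, for $\hat h_k=\hat g_k-g^*$,
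$$
\mathbb E\big\{(1-a/2)\Psi(\hat h_k)-\ell(\hat h_k)\mid T\big\}\le\frac{cB^2H_T}{an_V}.
$$

Off $\mathcal E$, the left side is at most $2B^2$, because $\Psi\le B^2$ and $\ell(h)\ge-\|\epsilon\|_V^2$. Moreover, $\Pr(\mathcal E^c)\le\Pr(Z\notin Q)+1/n$.

Take expectations and average over the folds. The average of the functions $\ell$ differs from the cross-validation loss by a term that does not depend on $\lambda$. For every fixed $\lambda$, its expectation at $\hat\lambda$ is therefore at most $\mathbb E\|\hat g(\lambda|T)-g^*\|_{L_2}^2+\mathbb E\eta$. Since $(1-a/2)^{-1}\le1+a$, inequality (2.2) follows. ∎

### A.4 Penalized regression

We begin with the steps common to Lemmas 1 and 2.

*Assumption 1.* By independence, it suffices to treat one observation $(x,y)$ and a nonempty set $S$ of its coordinates. Observations with no selected coordinate contribute their own density. If $S$ contains $y$, Condition 1 gives the required bound with constant $M^{|S|}$. Otherwise, on $|y|\le M$, the joint density is at most
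$$
2M^{|S|+2}\cdot q_S(x_{S^c})\cdot\frac{\mathbf 1\{|y|\le M\}}{2M}.
$$
The last two factors form a probability density, and $2M^{|S|+2}\le M^{4|S|}$.

*Assumption 2(i).* On $Q$, comparison with $g=0$ gives $0\le L^*\le M^2/2$, and every minimizer has $\|r\|_T\le M$. Since $\lambda_j'\le(1+M|\lambda-\lambda'|)\lambda_j$, we have
$$
L^*(z,\lambda')\le(1+M|\lambda-\lambda'|)L^*(z,\lambda).
$$
Hence $L^*$ is $M^3$-Lipschitz. For the penalties $P_\lambda$ in the second part of Lemma 2, it is $M$-Lipschitz directly.

*Assumption 2(ii).* The components of the score are
$$
\partial L/\partial y_i=r_i/n_T,\qquad\nabla_{x_i}L=-r_i\nabla g(x_i)/n_T .
$$
Because $\|r\|_T\le M$, some training point has $|g(x_i)|\le2M$. Suppose that the first and second derivatives of $g$ are bounded by $M^c$. Then $g$ is bounded by a power of $M$ on $[-M,M]^p$, and the same holds for the gradient and Hessian of $L(g,\cdot,\lambda)$ on $Q$. So Assumption 2(ii) holds with $A=M^c$ once those derivatives are bounded.

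Finally, let $g$ and $\tilde g$ be retained fits whose scores are at distance $d\le1$. The formula for the score gives
$$
|r_1-\tilde r_1|\le Md,\qquad
\|r-\tilde r\|_T^2+\sum_{l=1}^p\|r\,\partial_lg-\tilde r\,\partial_l\tilde g\|_T^2=n_Td^2\le M^2d^2.\tag{A.3}
$$

*Proof of Lemma 1.* A minimizer exists by lower semicontinuity and (3.1). Compare a minimizer $g$ with $(1-t)g$, use $P_j((1-t)\theta)\le(1-t)P_j(\theta)$, and let $t\downarrow0$. This yields
$$
\sum_j\lambda_jP_j(\theta)\le\langle r,g\rangle_T\le\langle r,y\rangle_T\le M\|r\|_T .
$$
By (3.1), $\min\{|\theta|,|\theta|^2\}\le M^3\|r\|_T$. Consequently
$$
|\theta|\le M^4,\qquad|\theta|^2\le M^7\|r\|_T .
$$
The first bound completes the verification of Assumption 2.

For two fits, assume without loss of generality that $\|r\|_T\ge\|\tilde r\|_T$. The second bound gives $|\theta-\tilde\theta|^2\le4M^7\|r\|_T$. By (A.3),
$$
\|r\|_T\,|\theta-\tilde\theta|\le\Big(\sum_l\|r\theta_l-\tilde r\tilde\theta_l\|_T^2\Big)^{1/2}+|\tilde\theta|\,\|r-\tilde r\|_T\le2M^5d .
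$$
Together these give $|\theta-\tilde\theta|^3\le8M^{12}d$. Therefore
$$
|g(x)-\tilde g(x)|\le|r_1-\tilde r_1|+|x-x_1|\,|\theta-\tilde\theta|\le M^7(1+\|x\|_1)\,d^{1/3}.
$$
This is Assumption 3. ∎

*Proof of Lemma 2.* The first part of (3.3) completes the verification of Assumption 2. Apply the second part to $\phi=g_l-\tilde g_l$, and use (A.3):
$$
\|g_l'-\tilde g_l'\|_\infty\le M\big(\|rg_l'-\tilde r\tilde g_l'\|_T+M\|r-\tilde r\|_T\big)\le2M^3d .
$$
Integrating from the first training point, we obtain
$$
|g(x)-\tilde g(x)|\le Md+2M^3d\,\|x-x_1\|_1\le M^7(1+\|x\|_1)\,d .
$$
This is Assumption 3. ∎

For Corollary 1 and its counterpart in Lemma 2, note that $\|C\|_V\le M^{10}$ when all entries of the data are at most $M$ in absolute value. Theorem 1 then gives (3.2).

### A.5 The constructions of Section 4

*Proof of Proposition 1.* Write the design matrix as $(X_1,v)$, with $X_1$ square. Almost surely $X_1$ is invertible, and $\beta=X_1^{-1}y$ has no zero entry. Let $\zeta$ be its sign vector, and put
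$$
\lambda_0=\frac{\min_l|\beta_l|}{n_T^{3/2}\|X_1^{-1}\|^2},\qquad\gamma=|v^\top X_1^{-\top}\zeta|.
$$
Both are positive almost surely. For $\lambda_1<\lambda_0$, the vector
$$
\theta^0=\big(\beta-n_T\lambda_1(X_1^\top X_1)^{-1}\zeta,\ 0\big)
$$
has signs $\zeta$ in its first block. Its residual is $r=n_T\lambda_1X_1^{-\top}\zeta$, and $|v^\top r|/n_T=\gamma\lambda_1$.

If $\lambda_2>\gamma\lambda_1$, then $\theta^0$ satisfies the optimality conditions, with strict inequality in the last coordinate. All minimizers have the same residual, so $\theta^0$ is the only one.

If $\lambda_2<\gamma\lambda_1$, a minimizer with signs $\zeta$ in its first block would have that same residual, and would violate the condition on the last coordinate. Every minimizer is therefore at distance at least $\min_{l<p}|\theta_l^0|$ from $\theta^0$. The minimizers remain bounded as $\lambda_2\uparrow\gamma\lambda_1$, so they have a limit point different from $\theta^0$. The two limits give different predictions outside a hyperplane.

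In the Gaussian case, $\|X_1\|$ and $\|X_1^{-1}\|$ are at most $n_T$ with probability tending to one. On this event, given the design, each $\beta_l$ is Gaussian with standard deviation at least $1/n_T$. Given $X_1$, the vector $X_1^{-1}v$ is Gaussian with norm at most $n_T|v|$, so $\gamma$ is polynomially bounded above. Gaussian anti-concentration bounds $\min_l|\beta_l|$, and hence $\lambda_0$, from below.

It remains to bound $\gamma$ from below. If $g^*$ does not depend on the last covariate, then $\zeta$ is independent of $v$. Given $(X_1,y)$, the variable $\gamma$ is then the absolute value of a centered Gaussian with standard deviation at least $n_T^{-1/2}$, which gives the bound. The last assertion of the proposition is made for such $g^*$, for example $g^*=0$. ∎

*Proof of Proposition 2.* Let $m=n^3$ and $x=(1,e_I)$, with $I$ uniform on $\{1,\dots,m\}$. Take $g^*\equiv1/2$, and write $\theta=(u,v)$. Choose a smooth curve $\psi:[0,1]\to[-\frac12,\frac12]^m$ that vanishes on $[0,\frac12]$ and visits every vertex of this cube during $[0.5,0.51]$. Define
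$$
P(u,v)=u^2+\tau|v-\psi(u)|^2\qquad\text{if }\|v\|_\infty\le u\le1,
$$
and $P=\infty$ otherwise. Its second derivative in direction $(a,b)$ is
$$
2a^2+2\tau|b-a\psi'(u)|^2-2\tau a^2(v-\psi(u))^\top\psi''(u).
$$
So $P$ is strictly convex on its domain for a sufficiently small positive $\tau\le10^{-4}/m$. Also $P(0)=0$ and $P(\theta)\ge u^2\ge|\theta|^2/p$. The minimizer $(\hat u,\hat v)$ is unique and continuous in $\lambda$.

With probability tending to one, all $n$ sampled indices are distinct. Minimizing the criterion over $v$ then gives a function of $u$ lying between $F_\lambda(u)$ and $F_\lambda(u)+4\cdot10^{-4}\lambda$, where
$$
F_\lambda(u)=\tfrac12\|\operatorname{dist}(y,[0,2u])\|_T^2+\lambda u^2 .
$$
By strong convexity, $\hat u$ is within $0.02$ of the minimizer of $F_\lambda$ on $[0,1]$. We have
$$
\tfrac12F_\lambda'(u)=\lambda u-\frac1{n_T}\sum_{i\in T}(y_i-2u)_+ .
$$
Since $\mathbb E(\epsilon-1)_+>0.08$ and $\mathbb E\epsilon_+<0.4$, with probability tending to one $F_{1/20}'(3/4)<0$ and $F_2'(1/4)>0$. Hence $\hat u$ takes every value in $[0.3,0.7]$ as $\lambda$ ranges over $\Lambda$.

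At indices absent from $T$, the vector $\hat v$ agrees with $\psi(\hat u)$. Taking $\hat u=1/2$ shows that $R=0$. For another value of $\lambda$, the prediction at each validation point is $\hat u+\frac12\operatorname{sign}(\epsilon_i)$, with $\hat u\in[0.5,0.51]$. Because $\mathbb E(|\epsilon|-\frac12)^2<0.68^2$, the selected model satisfies $\|y-\hat g\|_V\le0.69$ with probability tending to one. Finally $\|\epsilon\|_V\to1$ in probability, and the triangle inequality gives $\|\hat g-g^*\|_V\ge0.3$. ∎
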